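# SHARP CODIMENSION BOUNDS FOR THE FAILURE OF FRANK-WOLFE TYPE THEOREMS IN POLYNOMIAL VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how rarely Frank-Wolfe type theorems fail for $s$ polynomial objectives of degree at most $d$ on a closed semi-algebraic set $K\subseteq\mathbf R^n$, when neither convexity nor non-degeneracy is assumed. The objectives with no weakly Pareto efficient solution form a set of codimension at least $d$ under weak section-boundedness from below, at least $d+(s-1)\lfloor d/2\rfloor$ under section-boundedness from below, and at least $sd$ under boundedness from below. For all $d,s\ge1$ and $n\ge s+1$, one explicit set $K$ attains all three bounds. If also $d\ge4$, a polyhedron attains the second.

**Key words:** *polynomial vector optimization problem, section-boundedness from below, semi-algebraic set, codimension, Frank-Wolfe type theorems*

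**Mathematics Subject Classification:** *90C29, 90C23, 14P10*

## 1 Introduction

Fix integers $n,s,d\ge1$ and a nonempty closed semi-algebraic set $K\subseteq\mathbf R^n$. The relations $\le$ and $<$ between vectors are componentwise, and $\mathbf 1=(1,\dots,1)$. Let $P_e$ be the space of polynomial maps $\mathbf R^n\to\mathbf R^s$ of degree at most $e$, with $P_{-1}=\{0\}$. Each $f\in P_d$ defines the problem

$$\mathrm{PVOP}(K,f):\qquad \mathbf R^s_+-\mathrm{Min}_{x\in K}f(x).$$

Its set $SOL^w(K,f)$ of *weakly Pareto efficient solutions* consists of the points $x^*\in K$ such that no $x\in K$ has $f(x)<f(x^*)$. Its set $SOL^s(K,f)$ of *Pareto efficient solutions* consists of those $x^*\in K$ such that no $x\in K$ has $f(x)\le f(x^*)$ and $f(x)\ne f(x^*)$.

Frank and Wolfe [6] showed in 1956 that a finite infimum of a quadratic function over a polyhedron is a minimum. Belousov and Klatte [1] obtained the same conclusion for convex polynomial programs, and Lee, Li and Pham [10] for quadratic programs with one additional convex polynomial constraint. Dinh, Hà and Pham [4] replaced convexity by convenience and non-degeneracy at infinity.

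For vector problems, Kim, Pham and Tuyen [9] derived solvability from a bounded section and regularity at infinity. Liu, Huang and Hu [11] introduced weak section-boundedness from below. They showed that it is equivalent to $SOL^w(K,f)\neq\emptyset$ for convex polynomial data, and to $SOL^s(K,f)\ne\emptyset$ for convenient non-degenerate data. Jiao, Lee and Pham [8] recently treated non-degenerate problems on closed semi-algebraic sets. Non-degeneracy in the sense of [4, 11] is generic [7], so the data for which the conclusion of [11, Theorem 3.10] fails have codimension at least one. We know of no better published estimate for vector problems.

We ask how far this estimate can be improved. The answer depends on the boundedness condition that is assumed.

| Condition on $f\in P_d$ | Lower bound for the codimension of such $f$ with $SOL^w(K,f)=\emptyset$ |
|---|---|
| weakly section-bounded from below | $d$ |
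| section-bounded from below | $d+(s-1)\lfloor d/2\rfloor$ |
| bounded from below | $sd$ |

The bounds hold for every $K$, and they are attained for a suitable $K$ when $n\ge s+1$. The three rows coincide for $s=1$. Our concern is the dependence on $s$, and the middle row is the main result.

Section 2 contains the definitions and the semi-algebraic tools. Section 3 proves the lower bounds and then their sharpness.

## 2 Preliminaries

### 2.1 Boundedness conditions

For $x'\in K$, put $K_{x'}=\{x\in K:f(x)\le f(x')\}$.

**Definition 2.1.** On $K$, the map $f$ is

- (W) *weakly section-bounded from below* if there are $x'\in K$ and $a\in\mathbf R^s$ such that no $x\in K_{x'}$ has $f(x)<a$;
- (S) *section-bounded from below* if $f(K_{x'})$ is bounded for some $x'\in K$;
- (S°) *strictly section-bounded from below* if there are $x'\in K$ and $b>f(x')$ such that $f(K)\cap(b-\mathbf R^s_+)$ is bounded;
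- (B) *bounded from below* if each component is.

Conditions (W) and (S) are those of [11]. We have (B) ⇒ (S°) ⇒ (S) ⇒ (W).

**Remark 2.2.** (i) If (S) holds at $x'$ and $SOL^w(K,f)=\emptyset$, then (S°) holds with $b=f(x')$.

(ii) If $SOL^s(K,f)=\emptyset$, then every $K_{x'}$ is unbounded. Otherwise a minimizer of $f_1+\dots+f_s$ on $K_{x'}$ would be Pareto efficient.

We use the scalarization of Pascoletti and Serafini [12],

$$v(f,y)=\inf_{x\in K}\max_i\,(f_i(x)-y_i),\qquad y\in\mathbf R^s.$$

Under (W), the function $\max_if_i$ is bounded from below both on $K_{x'}$ and on $K\setminus K_{x'}$, so $v(f,\cdot)$ is finite. It is 1-Lipschitz and satisfies $v(f,y+\sigma\mathbf 1)=v(f,y)-\sigma$. It also determines the closed upper image

$$U(f):=\mathrm{cl}\,(f(K)+\mathbf R^s_+)=\{y:v(f,y)\le0\}.$$

Let $\mathcal E$ be the set of $f\in P_d$ that satisfy (W) and have $SOL^s(K,f)=\emptyset$. By the Tarski-Seidenberg theorem, $v$, $\mathcal E$ and all the exceptional sets considered below are semi-algebraic. The empty set has infinite codimension.

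### 2.2 Semi-algebraic families and arcs at infinity

We freely use cell decomposition, semi-algebraic choice, curve selection, the dimension formula for fibers and Puiseux expansions [2, 5]. A *manifold* is a nonempty semi-algebraic $C^1$ manifold. A property is *generic* if it holds outside a countable union of semi-algebraic sets of smaller dimension.

Generic smoothness of semi-algebraic value functions is a familiar tool in optimization [3, 7]. We need its standard counterpart for limits.

**Lemma 2.3.** *Let $M$ be a manifold. Let $\varphi(p,t)$ be a semi-algebraic function which, for each $p\in M$, is defined for large $t$ and bounded as $t\to+\infty$. Denote its limit by $\varphi_\infty(p)$. Then, outside a closed semi-algebraic subset of $M$ of smaller dimension, $\varphi_\infty$ is $C^1$, the differential $d_p\varphi(p,t)$ exists for large $t$, and $d_p\varphi(p,t)\to d\varphi_\infty(p)$.*

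*Proof.* By cell decomposition, it suffices to work on a coordinate box $\Omega$ such that $\varphi_\infty$ is $C^1$ on $\Omega$ and $\varphi$ is $C^1$ on $\Omega\times(t_0,\infty)$. We may assume $\varphi_\infty=0$. If $\partial_i\varphi(p,t)\not\to0$, then for some integer $k>t_0$ the point $p$ lies in the closed set

$$\{p\in\Omega:|\partial_i\varphi(p,t)|\ge1/k\text{ for all }t\ge k\}.$$

Since $\varphi\to0$ pointwise, the mean value theorem shows that this set has no interior. The exceptional set is therefore meager. Being semi-algebraic, it has smaller dimension, and so does its closure. □

The next lemma is an envelope formula at infinity. Tangent spaces of manifolds in $P_d$ are viewed as subspaces of $P_d$.

**Lemma 2.4.** *Let $S\subseteq\mathcal E$ be a manifold. Let $L\subseteq\mathbf R^s$ be a subspace, possibly zero, such that $v(f,\cdot)$ is invariant under translations by $L$ for every $f\in S$. Then there is a closed semi-algebraic set $\Sigma\subseteq S\times\mathbf R^s$ of smaller dimension such that $v$ is $C^1$ off $\Sigma$ and the following holds. For each $(f,y)\notin\Sigma$ there are semi-algebraic arcs $\gamma(t)\in K$ and $\lambda(t)\in L^\perp$ with*

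$$\|\gamma(t)\|\to\infty,\qquad\lambda(t)\to-\nabla_yv(f,y),$$

$$\langle\lambda(t),h(\gamma(t))\rangle\to d_fv(f,y)\,h\quad\text{for all }h\in T_fS.$$

*Proof.* Put $\psi(y)=\inf_{\xi\in L}\max_i(y_i+\xi_i)$. By invariance, $v(f,y)=\inf_{x\in K}\psi(f(x)-y)$. In particular $\psi$ is finite. It is also Lipschitz, nondecreasing and $L$-invariant. Define

$$v_t(f,y)=\min\{\psi(f(x)-y):x\in K,\ \|x\|=t\}.$$

Every $K_{x'}$ is unbounded and semi-algebraic, so it meets all large spheres. Hence $v_t\to v$ pointwise. Let $\Sigma$ be given by Lemma 2.3.

For $(f,y)\notin\Sigma$, choose a semi-algebraic arc $\gamma(t)$ of minimizers, and put $\lambda(t)=-\nabla_yv_t(f,y)\in L^\perp$. For all $\tilde f\in S$,

$$v_t\big(\tilde f,\ y+\tilde f(\gamma(t))-f(\gamma(t))\big)\le v_t(f,y),$$

with equality at $\tilde f=f$. Differentiating there gives $d_fv_t(f,y)h=\langle\lambda(t),h(\gamma(t))\rangle$. Now let $t\to\infty$. □

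Let $\mathbf F$ be the field of Puiseux series in $t^{-1}$ with complex coefficients. It contains the germs of semi-algebraic functions at $+\infty$. For a vector $c$ over $\mathbf F$, write $|c|=t^\rho$ if $\rho$ is the largest exponent occurring in $c$, and put $|0|=0$. Boundedness, limits and the symbol $O$ refer to these exponents. The inner product is extended bilinearly.

Given a linear form $\ell$ on $\mathbf R^n$, an *$\ell$-functional* is an $\mathbf R$-linear map $Z:\mathbf R[x]^s\to\mathbf F$ such that

$$Z(\ell h)=t\,Z(h)\quad\text{for all }h.$$

Suppose that $\ell$ is unbounded on an arc $\gamma$ from Lemma 2.4. After reparametrizing $(\gamma,\lambda)$, we have $\ell(\gamma(t))=\pm t$. If the sign is negative, apply to $\gamma$ and $\lambda$ the automorphism $t^\rho\mapsto e^{i\pi\rho}t^\rho$ of $\mathbf F$. It preserves exponents, finite limits and the relation $\lambda(t)\perp L$. In both cases $Z(h)=\langle\lambda(t),h(\gamma(t))\rangle$ becomes an $\ell$-functional with the limits stated in Lemma 2.4. For finitely many arcs, any $\ell$ that vanishes on none of their limit directions will do.

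For a subspace $T\subseteq P_d$ and $e\ge0$, let $n_e(T)$ be the codimension of $(T\cap P_e)+P_{e-1}$ in $P_e$.

**Lemma 2.5.** *Let $Z_1,\dots,Z_N$ be $\ell$-functionals. Suppose that whenever $Z=\sum c_iZ_i$, with $c_i\in\mathbf F$, takes bounded values on $P_e$, the $c_i$ are bounded and $Z(h)\to0$ for all $h\in T$. Then $n_e(T)\ge N$.*

*Proof.* The restrictions of the $Z_i$ to $P_e$ are independent over $\mathbf F$, since a nontrivial relation could be rescaled to have unbounded coefficients. Write them as the rows of a matrix, using a real basis of $P_e$. Multiply by the inverse of an $N\times N$ submatrix whose determinant has the largest order. By Cramer's rule, the new rows are bounded and contain an identity block, so their limits are independent over $\mathbf C$.

These limits vanish on $T\cap P_e$ by hypothesis. They vanish on $P_{e-1}$ because $Z(h)=t^{-1}Z(\ell h)$. □

## 3 Codimension Results

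### 3.1 Lower bounds

We first show that the upper image may be held fixed, at the price of lowering the degree of the variations by one.

**Lemma 3.1.** *Every nonempty semi-algebraic set $E\subseteq\mathcal E$ contains a manifold $S_0$ such that $v(f,\cdot)$ is the same for all $f\in S_0$, the tangent spaces of $S_0$ lie in $P_{d-1}$, and*

$$\dim P_d-\dim E\ \ge\ \dim P_{d-1}-\dim S_0.$$

*Proof.* Take a manifold $S\subseteq E$ with $\dim S=\dim E$, and apply Lemma 2.4 with $L=\{0\}$. After shrinking $S$, each slice $\{y:(f,y)\in\Sigma\}$ is nowhere dense. Since $v$ is uniformly Lipschitz in $y$, the function $v(\cdot,y)$ is then continuous on $S$ for every $y$. Choose a countable dense set $Q\subseteq\mathbf R^s$ such that, for $y\in Q$, the slice $\Sigma^y=\{f:(f,y)\in\Sigma\}$ has smaller dimension than $S$.

Let $f^{(d)}$ be the homogeneous part of $f$ of degree $d$. Consider the maps

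$$\Theta(f)=\big(f^{(d)},v(f,y^1),\dots,v(f,y^N)\big),\qquad y^1,\dots,y^N\in Q.$$

Choose the finite list and a point outside $\bigcup_i\Sigma^{y^i}$ so that the rank of $d\Theta$ is maximal. Shrink $S$ around that point so that $\Theta$ is $C^1$ of constant rank. By maximality, $d_fv(f,y)$ vanishes on $\ker d\Theta(f)$ whenever $y\in Q$ and $f\notin\Sigma^y$.

Fix a generic $f\in S$, and let $S_0$ be the connected component through $f$ of its $\Theta$-fiber. For each $y\in Q$, the set $S_0\setminus\Sigma^y$ is dense in $S_0$. On this set $v(\cdot,y)$ is locally constant, so it takes finitely many values. By continuity and connectedness, it is constant on $S_0$. As $Q$ is dense, the same holds for all $y$.

Put $T=T_fS$ and $r=\dim(T\cap P_{d-1})-\dim S_0$. We have

$$T_fS_0=\{h\in T\cap P_{d-1}:d_fv(f,y^i)h=0\text{ for all }i\}.$$

After renumbering, there are thus $h^1,\dots,h^r\in T\cap P_{d-1}$ with $d_fv(f,y^i)h^j=\delta_{ij}$ for $i,j\le r$. For a suitable $\ell$, Lemma 2.4 gives $\ell$-functionals $Z_1,\dots,Z_r$ that are bounded on $T$ and satisfy $Z_i(h^j)\to\delta_{ij}$.

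If $Z=\sum c_iZ_i$ is bounded on $P_d$, then $Z(h^j)=t^{-1}Z(\ell h^j)\to0$. Hence all $c_i\to0$, and $Z\to0$ on $T$. Lemma 2.5 gives $n_d(T)\ge r$. Therefore

$$\dim P_d-\dim T=n_d(T)+\dim P_{d-1}-\dim(T\cap P_{d-1})\ge\dim P_{d-1}-\dim S_0.\qquad\square$$

The next lemma counts conditions degree by degree. Each independent normal to the upper image gives one condition in every degree. Under (S°), each independent direction of invariance gives one in every degree from $d/2$ on.

**Lemma 3.2.** *Let $S_0\subseteq\mathcal E$ be a manifold on which $v(f,\cdot)$ does not depend on $f$. Let $L$ be the largest subspace under whose translations this function is invariant, and put $m=\dim L^\perp$. For generic $f\in S_0$, the space $T=T_fS_0$ satisfies:*

*(a) $n_e(T)\ge m$ for all $e\ge0$;*

*(b) $n_e(T)\ge s$ for all $e\ge d/2$, provided that the maps in $S_0$ satisfy (S°).*

*Proof.* (a) Apply Lemma 2.4 to $S_0$ and $L$. For generic $f$, almost every $y$ has $(f,y)\notin\Sigma$. The gradients $\nabla_yv(f,y)$ at these points span $L^\perp$, because a Lipschitz function whose derivative in some direction vanishes almost everywhere is invariant in that direction. For a suitable $\ell$, we thus obtain $\ell$-functionals

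$$Z_k(h)=\langle\lambda^k(t),h(\gamma^k(t))\rangle,\qquad k=1,\dots,m,\tag{1}$$

where $\lambda^k(t)\perp L$ and the limits of the $\lambda^k(t)$ form a basis of $L^\perp$. Since $v$ does not depend on $f\in S_0$, each $Z_k$ tends to zero on $T$. A combination of the $Z_k$ that is bounded on constant maps has bounded coefficients. Hence Lemma 2.5 applies.

(b) We may assume $L\ne\{0\}$. Let $\pi$ and $\pi'$ be the orthogonal projections onto $L^\perp$ and $L$, and let $U$ be the common closed upper image. We construct $s$ functionals for Lemma 2.5.

*Step 1: a quadratic inequality on $U$.* By (S°), the set $\{y\in U:y<b\}$ is nonempty and bounded for some $b$. Hence $U$ has a boundary point that is $<b$. Choose $\bar y\notin U$ so close to it that a point $y^*\in U$ nearest to $\bar y$ satisfies $y^*<b$. Put $\lambda=y^*-\bar y\neq0$. Since $U+L=U$, we have $\lambda\in L^\perp$ and

$$\|\pi(y-\bar y)\|\ge\|\lambda\|\quad\text{for all }y\in U.$$

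Let $y^0$ minimize the sum of the coordinates on the compact set $\{y\in U:y\le y^*\}$. Translating the objective space, assume $y^0=0$. Then $0\le y^*<b$, and $U\cap(-\mathbf R^s_+)=\{0\}$. For $y\in U$ we have $y+y^*\in U$, so $\|\pi y+\lambda\|\ge\|\lambda\|$. It follows that

$$g(y):=\langle\lambda,y\rangle+\|\pi y\|^2\ \ge\ \tfrac12\|\pi y\|^2\quad\text{for all }y\in U.\tag{2}$$

*Step 2: approaching $0$ at infinity.* Let $f\in S_0$. The sets $\{x\in K:f(x)\le\mathbf 1/j\}$ are nonempty, and they are unbounded by Remark 2.2. Choose $x^j$ in the $j$-th set with $\|x^j\|\ge j$. The sequence $f(x^j)$ is bounded and its cluster points lie in $U\cap(-\mathbf R^s_+)$, so it tends to $0$. By curve selection, $f\to0$ along an unbounded semi-algebraic arc $\eta_f$ in $K$.

Consider triples $(\ell,C,\delta)$, where $\ell$ is a rational linear form and $C>0$ and $\delta\in(0,1/2)$ are rational. Put

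$$K(t)=\{x\in K:\ell(x)=t,\ \|x\|\le Ct\}.$$

Let $S(\ell,C,\delta)$ be the semi-algebraic set of $f\in S_0$ such that, for all large $t$, some $x\in K(t)$ has $\|f(x)\|\le t^{-2\delta}$.

There are countably many triples. A generic $f$ is therefore interior to each of these sets that contains it, and it is generic for the application of Lemma 2.3 to each triple in Step 3. Fix such an $f$. Choose $\ell$ nonzero on the limit directions of $\gamma^1,\dots,\gamma^m$ and positive on that of $\eta_f$. By Puiseux expansion along $\eta_f$, we have $f\in S(\ell,C,\delta)$ for some $C$ and $\delta$.

*Step 3: a rescaled problem.* Put $\kappa=d/2-\delta>0$. For $w\in L$ and $\tilde f$ in the interior of $S(\ell,C,\delta)$, define

$$\Psi_{t,w}(y)=t^{2\delta}g(y)+\tfrac12\|t^{-\kappa}\pi'y-w\|^2,\qquad V_t(\tilde f,w)=\min_{x\in K(t)}\Psi_{t,w}(\tilde f(x)).$$

By (2) and the definition of $S(\ell,C,\delta)$, we have $0\le V_t(\tilde f,w)=O(1)$. Lemma 2.3 shows that $d_fV_t(f,w)=O(1)$ for generic $w$.

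Choose a minimizer $\gamma=\gamma(w,t)$ for $V_t(f,w)$, semi-algebraic in $(w,t)$, and put

$$N=\nabla\Psi_{t,w}(f(\gamma))=t^{2\delta}\big(\lambda+2\pi f(\gamma)\big)+t^{-\kappa}\big(t^{-\kappa}\pi'f(\gamma)-w\big).\tag{3}$$

Since $V_t$ is bounded, (2) gives $t^\delta\pi f(\gamma)=O(1)$ and $t^{-\kappa}\pi'f(\gamma)=O(1)$. Thus

$$t^{-2\delta}N\to\lambda,\qquad\pi'N=O(t^{-\kappa}).\tag{4}$$

The function $\tilde f\mapsto\Psi_{t,w}(\tilde f(\gamma))$ majorizes $V_t(\cdot,w)$ and equals it at $f$. Their differentials at $f$ therefore agree, so $\langle N,h(\gamma)\rangle=O(1)$ for all $h\in T$.

Now apply Lemma 2.3, in the variable $w$, to $\gamma/t$, to $t^\delta\pi f(\gamma)$, and to $\langle N,h(\gamma)\rangle$ for $h$ in a basis of $T$. Fix a generic $w$. Then the $w$-derivatives of all these functions are bounded. Let $\partial_c$ denote the derivative in $w$ along $c\in L$, extended $\mathbf F$-linearly to $c\in\mathbf F\otimes L$. By (3),

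$$\pi\,\partial_cN=O(t^\delta|c|).\tag{5}$$

Define

$$Y(h)=t^{-2\delta}\langle N,h(\gamma)\rangle,\qquad D_c(h)=\langle\partial_cN,h(\gamma)\rangle+\langle N,Dh(\gamma)\,\partial_c\gamma\rangle.$$

These are $\ell$-functionals, since $\ell(\gamma)=t$ and $\ell(\partial_c\gamma)=0$. They satisfy

$$Y(h)=O(t^{-2\delta}),\qquad D_c(h)=O(|c|)\qquad\text{for all }h\in T.\tag{6}$$

*Step 4: counting.* Renumber (1) so that $\lambda$ and the limits of $\lambda^2(t),\dots,\lambda^m(t)$ form a basis of $L^\perp$. Consider

$$Z=D_c+\beta_1Y+\sum_{k=2}^m\beta_kZ_k,\qquad c\in\mathbf F\otimes L,\quad\beta\in\mathbf F^m.$$

This is a general combination of $(s-m)+m=s$ functionals. Suppose that $Z$ is bounded on $P_e$, where $e\ge d/2$ and hence $e\ge1$. Its $\mathbf F$-linear extension is then bounded on maps of degree at most $e$ with bounded coefficients. We use three kinds of test maps.

First, choose a bounded $\xi\in\mathbf F^s$ with $\langle t^{-2\delta}N,\xi\rangle=1$ and $\langle\lambda^k(t),\xi\rangle=0$ for $k\ge2$. This is possible because these $m$ vectors have independent limits. The map

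$$h=\ell^{e-1}\big(x_j-t^{-1}\gamma_j\,\ell\big)\,\xi$$

has bounded coefficients and vanishes at $\gamma$. Moreover, $Z_k(h)=0$ for $k\ge2$. Hence $Z(h)=t^{2\delta+e-1}\partial_c\gamma_j$, and so $\partial_c\gamma=O(t^{1-e-2\delta})$. Since $Df(\gamma)=O(t^{d-1})$,

$$t^{-\kappa}\partial_c\big(f(\gamma)\big)=O(t^{d/2-e-\delta})=O(t^{-\delta}).\tag{7}$$

Second, take $h=\ell^e\xi$ with $\xi\in L$. Again $Z_k(h)=0$, so

$$\pi'\partial_cN+\beta_1t^{-2\delta}\pi'N=O(t^{-e}).$$

Multiply by $t^\kappa$. Using (3), (4), (7) and $\kappa-e\le-\delta$, we get

$$c=O(t^{-\delta})+O(t^{-2\delta}|\beta|).\tag{8}$$

Third, take constant maps with values in $L^\perp$. They give

$$\pi\,\partial_cN+\beta_1t^{-2\delta}\pi N+\sum_{k=2}^m\beta_k\lambda^k(t)=O(1).$$

The vectors multiplying $\beta_1,\dots,\beta_m$ have independent limits. By (5) and (8),

$$\beta=O(1)+O(t^\delta|c|)=O(1)+O(t^{-\delta}|\beta|).$$

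Hence $\beta=O(1)$ and $c=O(t^{-\delta})$. By (6) and the proof of (a), $Z\to0$ on $T$. Lemma 2.5 gives $n_e(T)\ge s$. □

**Theorem 3.3.** *Let $K\subseteq\mathbf R^n$ be nonempty, closed and semi-algebraic, and let $d,s\ge1$. The set of $f\in P_d$ that have $SOL^s(K,f)=\emptyset$ and*

*(i) satisfy (W) has codimension at least $d$;*

*(ii) satisfy (S°) has codimension at least $d+(s-1)\lfloor d/2\rfloor$;*

*(iii) satisfy (B) has codimension at least $sd$.*

*The set in (ii) contains every $f\in P_d$ that satisfies (S) and has $SOL^w(K,f)=\emptyset$.*

*Proof.* Let $E$ be one of the three sets, and assume that it is nonempty. Take $S_0$ from Lemma 3.1, and then $T$ and $m$ from Lemma 3.2. Since $T\subseteq P_{d-1}$,

$$\operatorname{codim}E\ge\dim P_{d-1}-\dim T=\sum_{e=0}^{d-1}n_e(T).$$

We always have $m\ge1$, because $\mathbf 1\notin L$. This proves (i). Exactly $\lfloor d/2\rfloor$ of the indices satisfy $e\ge d/2$, so Lemma 3.2(b) gives (ii). Under (B), the upper image contains no line. Then $m=s$, which proves (iii). The last assertion is Remark 2.2(i). □

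**Remark 3.4.** For $K=\mathbf R^n$ and $n,d\ge2$, the non-degeneracy assumption of [11, Theorem 3.10] fails on a set of codimension one. It fails, for example, when all Newton polyhedra are full simplices and the leading form of $f_1$ has a singular zero in $(\mathbf R\setminus\{0\})^n$. By Theorem 3.3(i), the conclusion of that theorem nevertheless holds outside codimension $d$.

### 3.2 Sharpness of the bounds

**Theorem 3.5.** *Let $d,s\ge1$ and $n\ge s+1$, and let*

$$K=\{x\in\mathbf R^n:\ x_{s+1}\ge1,\ \ x_sx_{s+1}=1,\ \ |x_j|\le x_{s+1}\ (j<s),\ \ x_j=0\ (j>s+1)\}.$$

*The sets of $f\in P_d$ that have $SOL^w(K,f)=\emptyset$ and satisfy (W), (S) and (B) have codimensions exactly $d$, $d+(s-1)\lfloor d/2\rfloor$ and $sd$, respectively.*

*Proof.* By Theorem 3.3, it suffices to construct families of these codimensions. Parametrize $K$ by $z=1/x_{s+1}\in(0,1]$ and $X=z(x_1,\dots,x_{s-1})\in[-1,1]^{s-1}$. For a real polynomial $p$ of degree at most $d$, put

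$$\hat p(X,z)=z^d\,p(X/z,\,z,\,1/z,\,0).$$

This is a polynomial in $(X,z)$ that depends linearly on $p$. Among the polynomials $\hat p$ are $z^k$ for $0\le k\le d+1$ and $X_jz^k$ for $0\le k\le d-1$. If $d\ge2$, so is $X_j^2$. Below, "near" refers to a small neighborhood of a fixed $p$ with the indicated $\hat p$.

*Conditions (B) and (W).* Take $p$ with $\hat p$ near $z^{d+1}+\sum_j(X_j+1)$, and impose the $d$ independent linear conditions

$$\hat p(-\mathbf 1,z)=O(z^d)\quad(z\to0).$$

Then $\hat p$ increases in each $X_j$. On the arc $X=-\mathbf 1$ we have $p=c+z\theta(z)$, where $c$ is a constant and $\theta$ is a polynomial close to $1$ on $[0,1]$. Thus $p>c$ on $K$, and $p\to c$ along this arc.

If all components of $f$ are chosen in this way, then (B) holds and every feasible point is strictly dominated by points far along the arc. This family has codimension $sd$.

Alternatively, choose only $f_1$ in this way, and take $\hat f_i$ near $-1$ for $i\ge2$. Then $f_i\to-\infty$ along the arc for $i\ge2$. So (W) holds and $SOL^w(K,f)=\emptyset$. This family has codimension $d$.

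*Condition (S).* We may assume $s\ge2$. Put $q=\lfloor d/2\rfloor+1$, so that $2q\ge d+1$. Take $(f_1,\dots,f_{s-1},\phi)\in P_d$ with

$$\hat f_j\ \text{near}\ X_j,\qquad\hat\phi\ \text{near}\ z^{d+1}+\|X\|^2,$$

omitting $\|X\|^2$ if $d=1$. The equations $\hat f_1=\dots=\hat f_{s-1}=0$ define a smooth curve $X=\alpha(z)$, $0\le z\le1$. It depends smoothly on the data, and $\alpha=0$ at the base point. Impose

$$\hat\phi(\alpha(z),z)=O(z^d),\qquad\nabla_X\hat\phi(\alpha(z),z)=O(z^q)\qquad(z\to0).\tag{9}$$

These are $d+(s-1)q$ equations, and the base point satisfies them. Adding $z^k$ with $k<d$, or $X_jz^k$ with $k<q$, to $\hat\phi$ shows that their differentials are independent there. Near the base point, they thus define a smooth submanifold $M\subseteq P_d$ of codimension $d+(s-1)q$.

Let $c$ be the coefficient of $z^d$ in $\hat\phi(\alpha(z),z)$. After shrinking $M$, Taylor's formula gives, for $0\le z\le1$,

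$$\hat\phi(\alpha(z),z)\ge cz^d+\tfrac12z^{d+1},\qquad\|\nabla_X\hat\phi(\alpha(z),z)\|\le\tfrac12z^q.$$

If $d\ge2$, we may also assume $\nabla_X^2\hat\phi\succeq I$ on $[-1,1]^{s-1}\times[0,1]$. Then

$$\hat\phi(X,z)-cz^d\ \ge\ \tfrac12z^{d+1}-\tfrac12z^q\|X-\alpha(z)\|+\tfrac12\|X-\alpha(z)\|^2\ \ge\ \tfrac12z^{d+1}-\tfrac18z^{2q},$$

which is positive for $0<z\le1$. If $d=1$, then $\nabla_X\hat\phi$ is constant, so it vanishes by (9) and $\hat\phi$ does not depend on $X$. In both cases,

$$\phi>c\quad\text{on }K.\tag{10}$$

Given $y_1,\dots,y_{s-1}\in\mathbf R$, the equations $\hat f_j(X,z)=y_jz^d$ have a solution $X=\alpha(z)+O(z^d)$ for small $z>0$. At these points of $K$ we have $f_j=y_j$, and $\phi\to c$ as $z\to0$ by (9).

For $\mu\in(0,\infty)^{s-1}$, put $f_s=\phi-\sum_{j<s}\mu_jf_j$. By (10) and the preceding paragraph,

$$f(K)+\mathbf R^s_+=\Big\{y:\ y_s+\sum_{j<s}\mu_jy_j>c\Big\}.\tag{11}$$

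This set is open, so $SOL^w(K,f)=\emptyset$. Its normal is strictly positive, so every section of $f(K)$ is bounded.

By (11), $f$ determines $\mu$. The continuous map $(f_1,\dots,f_{s-1},\phi,\mu)\mapsto f$ is therefore injective on $M\times(0,\infty)^{s-1}$. A semi-algebraic set containing its image has codimension at most

$$d+(s-1)q-(s-1)=d+(s-1)\lfloor d/2\rfloor.\qquad\square$$

From degree four on, the middle bound is attained even with linear constraints.

**Example 3.6.** Let $d\ge4$. In the definition of $K$, replace $x_sx_{s+1}=1$ by $|x_s|\le2x_{s+1}$, so that $K$ becomes a polyhedron. With the additional coordinate $W=zx_s\in[-2,2]$, the functions $\hat p=z^dp$ range over all polynomials of degree at most $d$ in $(X,W,z)$. Take

$$\hat f_j\ \text{near}\ X_j,\qquad\hat\phi\ \text{near}\ \|X\|^2+(W-z^2)^2+Wz^{d-1}.$$

Use the curve defined by $\hat f_1=\dots=\hat f_{s-1}=\partial_W\hat\phi=0$. At the base point it is $X=0$, $W=z^2-\frac12z^{d-1}$, and along it

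$$\hat\phi=z^{d+1}-\tfrac14z^{2d-2}\ge\tfrac34z^{d+1}.$$

Impose (9) along this curve. The equations remain independent, because adding $z^k$ or $X_jz^k$ to $\hat\phi$ does not move the curve. The Hessian of $\hat\phi$ in $(X,W)$ is at least $I$, so (10) and (11) follow as before. Hence the section-bounded maps with no weakly Pareto efficient solution on this polyhedron have codimension exactly $d+(s-1)\lfloor d/2\rfloor$.

**Remark 3.7.** Theorem 3.3 holds in every dimension, but we have proved sharpness only for $n\ge s+1$. We have not considered a separate degree bound for each objective.
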